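\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}

\begin{document}
\title{Modal Linear Regression without Smoothness:\\
Limits of Kernel Selection and a Near-Optimal Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modal linear regression (MLR) fits a linear model to the conditional mode, usually by maximizing a kernel-based objective function whose error theory needs smooth conditional densities.
We replace smoothness by unimodality of the noise given the covariates, and ask two questions: ``is it enough to select a good kernel?'' and ``what accuracy can be reached in polynomial time?''.
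First, we show that kernel selection is not enough.
There is one distribution on which the kernel estimator is inconsistent for every kernel.
For bounded densities with a quadratic peak, no kernel improves polynomially on the rate $n^{-1/7}$, although the minimax exponent is $1/5$.
Secondly, we construct a polynomial-time algorithm from a test function that has no smoothing bias under any unimodal noise.
For $p$ sub-Gaussian covariates and a bounded density with a peak of unknown order $\gamma$, its error is $(p/n)^{1/(2\gamma+1)}$ up to logarithmic factors, and we prove a matching lower bound.
It remains near-optimal for unbounded densities and adversarially corrupted responses.
The construction also gives confidence balls that are valid at every sample size with no condition on the noise laws other than unimodality.
\end{abstract}
\begin{IEEEkeywords}
Modal linear regression, Unimodality, Kernel selection, Inconsistency, Minimax rate, Semidefinite programming, Finite-sample inference
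\end{IEEEkeywords}

\section{Introduction}
Modal linear regression (MLR)~\cite{lee,kemp,yao} models the most likely value of a response as a linear function of the covariates.
Its attraction is that this target keeps its meaning when the noise is skewed, heavy-tailed, or heteroscedastic.
The standard estimator maximizes a kernel-based objective function, and Yamasaki and Tanaka~\cite{YT} studied which kernel one should use.
They showed that a Biweight kernel has the smallest asymptotic error among non-negative kernels, and that iteratively reweighted least squares (IRLS) with an Epanechnikov kernel stops after finitely many steps.
They also noted the lack of a small-sample theory.

The statistical part of this theory assumes uniform bounds on the conditional probability density function (PDF) and its first three derivatives.
This excludes PDFs with jumps, and noise whose scale is proportional to a centered covariate.
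Without covariates, unimodality can take the place of smoothness, because smoothing a unimodal PDF with a non-negative kernel supported on $[-h,h]$ moves the mode by at most $h$.
One may expect the same in regression.
In this paper, we therefore let the noise be unimodal, with an asymmetric and non-smooth law that may depend arbitrarily on the covariates.
We ask ``is it enough to select a good kernel?'' and ``what accuracy can be reached in polynomial time?''.

In Section~\ref{sec:kernel}, we answer the first question negatively.
A single distribution with one covariate makes the kernel estimator inconsistent for all kernels, including those of higher order.
With bounded conditional PDFs, every kernel still misses the minimax rate by a power of the sample size.
These results concern the global maximizer, so better optimization does not help.

In Section~\ref{sec:alg}, we answer the second question up to logarithmic factors.
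Where the gradient of the kernel objective gives a linear function of the unknown parameter, we construct a quadratic one whose mean at the true parameter is non-negative under every unimodal noise.
Semidefinite programming then combines such functions into a certificate that halves the distance to the true parameter.
The resulting algorithm is nearly minimax optimal in the sample size, the dimension, and the number of outliers simultaneously, and it adapts to the shape of the peak.

Section~\ref{sec:setting} gives the setting and earlier work, and Section~\ref{sec:concl} concludes.
The longer proofs are in the Appendices.

\section{Setting and Existing Research on MLR}\label{sec:setting}
Let $(\bm X,Y)$ take values in $\R^p\times\R$, and write $Y=\tilde\bt^\top\bm X+\epsilon$, where $\tilde\bt$ is the underlying parameter.
Given samples $\{(\bx_i,y_i)\}_{i=1}^n$, the kernel estimator maximizes
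\begin{align}\label{eq:O}
O(\bt)=\frac1{nh}\sum_{i=1}^nK\left(\frac{y_i-\bt^\top\bx_i}{h}\right)
\end{align}
for a kernel $K$ and a bandwidth $h>0$.
We write $\|\cdot\|$ for Euclidean and operator norms, and $C,c$ for positive constants that may change from line to line.

\begin{definition}[unimodality]
A random variable $\epsilon$ is \emph{unimodal about $0$} if its distribution function is convex on $(-\infty,0)$ and concave on $(0,\infty)$.
\end{definition}

By Khinchine's theorem~\cite[Theorem 1.3]{DJ}, this holds exactly when $\epsilon$ has the law of $UV$, where $U$ is uniform on $[0,1]$ and independent of $V$.
We call the law $\nu$ of $V$ the \emph{Khinchine measure} of $\epsilon$.
If $\epsilon$ has the PDF $f$, then $\nu(I)\ge\int_I|vf'(v)|\,dv$ for every interval $I$.

\begin{definition}[model class]
Fix constants $\sigma\ge2$ and $R,c_g,c_m>0$.
For $\gamma>0$ and $b\in[0,1]$, the class $\mathcal P(\gamma,b)$ consists of the laws of $(\bm X,Y)$ with $\|\tilde\bt\|\le R$ that satisfy the following.
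\begin{itemize}
\item[(X)] $\E[\bm X\bm X^\top]=\mathrm I$, and $\E[\exp\{(\bv^\top\bm X)^2/\sigma^2\}]\le2$ for all unit vectors $\bv$.
\item[(U)] Given $\bm X=\bx$, $\epsilon$ is unimodal about $0$, with Khinchine measure $\nu_{\bx}$.
\item[(G)] $\nu_{\bx}(I)\ge c_g|I|^{\gamma+1}$ for all $\bx$ and all intervals $I\subset[-1,1]$.
\item[(M)] $\Pr(|\epsilon|\le t)\le c_mt^b$ for all $t>0$.
\end{itemize}
\end{definition}

Condition (G) says that the peak is not too flat.
It holds if the conditional PDF of $\epsilon$ has slope at least $c|v|^{\gamma-1}$ in absolute value almost everywhere on $[-1,1]$, so that $\gamma=2$ is the usual quadratic peak.
There is no upper bound on the slope.
Condition (M) holds with $b=1$ for bounded PDFs, and is void for $b=0$ and $c_m\ge1$.

The asymptotic theory of \eqref{eq:O} under smoothness is due to~\cite{kemp,yao}, and was refined for kernel selection in~\cite{YT,YT2}; it gives the rate $n^{-2/7}$.
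The learning-theoretic rates of~\cite{feng} also use smoothness.
The convex methods of~\cite{ota,zhang} assume a linear model for the conditional quantiles, which is much more than a linear mode.
Compton and Schramm~\cite{CS} give polynomial-time regression algorithms for unimodal noise without smoothness, but their noise is symmetric and independent of the covariates.
Symmetry removes the smoothing bias, which is the difficulty here.

Without covariates, the minimax rate for a peak of order $\gamma$ is $n^{-1/(2\gamma+1)}$; see~\cite{has,DL} for $\gamma=2$, and~\cite{AQZ} for general $\gamma$ and an adaptive coarse-to-fine estimator.
Finite-sample inference on the shape of a PDF and on its mode is developed in~\cite{DW,PK,WR}.
We are not aware of corresponding minimax or finite-sample results for the MLR with non-smooth asymmetric noise.

Our algorithm borrows two general ideas.
Feeding certificates of non-optimality to online convex optimization was used for learning halfspaces in~\cite{DKTZ}.
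Forcing a moment relaxation to be spread out was used for list-decodable regression in~\cite{KKK,RY}.
To our knowledge, the test function of Section~\ref{sec:test}, which makes second moments sufficient, is new.

\section{Limits of Kernel Selection}\label{sec:kernel}
In this section, a \emph{kernel} is any absolutely continuous function $K$ that vanishes at $\pm\infty$ and satisfies
$\int K(u)\,du=1$ and $\int(1+u^2)|K'(u)|\,du<\infty$.
It need not be symmetric or non-negative.
All kernels in~\cite[Table I]{YT} are included.
We take $p=1$ and maximize \eqref{eq:O} over any set containing $[-1,1]$.

Let $X,Z\sim\mathcal N(0,1)$ and $\xi\sim\mathcal U([-1,3])$ be independent, and use an independent coin to set
\begin{align}\label{eq:ex}
Y=\xi X\ \text{ with probability }9/10,\qquad Y=Z\ \text{ with probability }1/10 .
\end{align}
For each $x\ne0$, the conditional PDF is unimodal with its unique mode at $0$, so $\tilde\theta=0$.
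For suitable constants $c_g$ and $c_m$, this law belongs to $\mathcal P(2,b)$ for any given $b<1$.

\begin{theorem}\label{thm:kernel}
Let $K$ be any kernel.
\begin{enumerate}
\item[(i)] There is $h_K>0$ such that, under \eqref{eq:ex} and with probability tending to one, no maximizer of $O$ lies in $[-1/4,1/4]$ for any $h\in[n^{-1}\log^3n,h_K]$.
If $K$ is symmetric and non-increasing on $[0,\infty)$, then $h_K$ can be any constant.
\item[(ii)] Let $h_n\to0$ and $nh_n\ge\log^3n$.
There is a sequence of laws in $\mathcal P(2,1)$, with $c_g=10^{-3}$, $c_m=2$, $\tilde\theta=0$, and conditional PDFs bounded by $1$, that has the following property.
For every $\zeta>0$, with probability tending to one, no maximizer of $O$ with $h=h_n$ lies within $n^{-1/7-\zeta}$ of $0$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~A.
Part (i) is uniform in $h$, so it covers data-driven bandwidths in the stated range.
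In \eqref{eq:ex}, each conditional PDF is even smooth and symmetric near its mode, and all the expectations in the asymptotic error formula of~\cite{YT} are finite.

The mechanism is specific to regression.
At a point with $|x|$ of order $h$, smoothing moves the conditional mode by an amount of order $h$, which corresponds to a change of order one in the slope.
Such points have frequency of order $h$, but each contributes a term of order $1/h$ to the average~\eqref{eq:O}.
Their influence therefore does not vanish as $h\to0$.

\section{Iterated Quadratic Certificates and their Optimality}\label{sec:alg}
We first treat the design as fixed and of full rank.
After a linear change of coordinates, $\sum_i\bx_i\bx_i^\top=n\mathrm I$, so that $\|\bt-\tilde\bt\|$ is the root mean squared error of the fitted modes.
The noises $\epsilon_i$ are independent and unimodal about $0$, with arbitrary Khinchine measures $\nu_i$.
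We observe $y_i=\tilde\bt^\top\bx_i+\epsilon_i$, except that an adversary who sees all the data may replace up to $m$ responses.

\begin{definition}[regular design]
Let $1\le\ell\le L$ and $D\ge L^2$, and put $\Gamma_I=\sum_{i\in I}\bx_i\bx_i^\top$.
The design is \emph{$(\ell,L,D)$-regular} if every $I\subset\{1,\ldots,n\}$ satisfies
\begin{align}\label{eq:design}
\|\Gamma_I\|\le L^2|I|+D,\qquad\text{and}\qquad \|\Gamma_I\|<n/32\ \text{ whenever }|I|\le n/\ell^2 .
\end{align}
\end{definition}

Every design is regular with $\ell=L=6\max_i\|\bx_i\|$ and $D=L^2$.
For sub-Gaussian designs, one can take $\ell=O(1)$, $L^2=O(\log n)$, and $D=O(p+\log n)$ with high probability (Appendix~D).

\subsection{Construction of a Test Function from Khinchine's Theorem}\label{sec:test}
Our test function has three arguments.
The first, $r$, is the residual from a current fit.
The second, $s\ge0$, is a variance assigned to that fit.
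The third, $d$, is the offset of a candidate's prediction from the fit, so that $r-d$ is the candidate's residual.

\begin{definition}[test function]
Let $\Lambda\ge1$. A \emph{$\Lambda$-test function} is a function of the form
\begin{align}\label{eq:form}
\psi(r,s,d)=a_2(r,s)(s-d^2)+a_1(r,s)d
\end{align}
that satisfies $|\psi|\le\Lambda(L^2+d^2)$ everywhere and is $\Lambda L^3$-Lipschitz on the set $\{|d|\le3L\}$.
\end{definition}

By \eqref{eq:form}, a test function averages to zero under any distribution of $d$ with mean $0$ and variance $s$.
Let $K_B(u)=\{(1-u^2)_+\}^2$ be the unnormalized Biweight kernel.
From now on, put $h=1/(400L)$ and $\omega(s)=\min\{1,(64s-1)_+\}$.
Define
\begin{align}\label{eq:psi}
\psi_0(r,s,d)=\omega(s)\,\frac{\partial}{\partial r}\left[K_B\Big(\frac rh\Big)(r-d)\Big(1+\frac{rd}s\Big)\right],
\end{align}
with $\psi_0=0$ for $s\le1/64$.

\begin{lemma}\label{lem:test}
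The function $\psi_0$ is a $\Lambda$-test function for an absolute constant $\Lambda$.
If $e=UV$ is unimodal about $0$ and $|d|\le3L$, then
\begin{align}\label{eq:pos}
\E[\psi_0(e+d,s,d)]\ge\frac{\omega(s)}4\Pr\big(|V+d|\le h/2\big)\ge0 .
\end{align}
\end{lemma}
\begin{proof}
Since $(r-d)(1+rd/s)=r(1-d^2/s)+(r^2/s-1)d$, we have
\[
\psi_0=\omega(s)\big[k_1(r)(1-d^2/s)+\{k_2(r)/s-k_0(r)\}d\big],\qquad k_j(r)=\frac{\partial}{\partial r}\{r^jK_B(r/h)\},
\]
which has the form \eqref{eq:form}.
The functions $k_1,k_2$ are bounded by $C$ and are $CL$-Lipschitz.
The function $k_0$ is bounded by $CL$ and is $CL^2$-Lipschitz.
Also $\omega(s)$ and $\omega(s)/s$ are bounded and Lipschitz with absolute constants.
This gives the first claim.

For any compactly supported $C^1$ function $Q$,
\[
\E[Q(e)+eQ'(e)]=\E\Big[\int_0^1\frac{\partial}{\partial u}\{uQ(uV)\}\,du\Big]=\E[Q(V)].
\]
Take $Q(v)=K_B((v+d)/h)\{1+(v+d)d/s\}$, so that the left side of \eqref{eq:pos} equals $\omega(s)\E[Q(V)]$.
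When $s\ge1/64$ and $|v+d|\le h$, the factor in braces is at least $1-192/400>1/2$.
Finally, $K_B\ge9/16$ on $[-1/2,1/2]$.
\end{proof}

Inequality \eqref{eq:pos} has no bias term, however skewed or rough the noise is.
The gradient of \eqref{eq:O} corresponds instead to the function $-dK'(r/h)$, which lacks this property.

\subsection{Construction of the Algorithm}
Suppose that we know a center $\bt$ and a radius $\tau$ with $\|\tilde\bt-\bt\|\le\tau$.
Put $z_i=(y_i-\bt^\top\bx_i)/\tau$, so that the unknown $\tilde\bxi=(\tilde\bt-\bt)/\tau$ lies in the unit ball.
Consider the compact convex set
\begin{align}
\mathcal S=\big\{\mu=(\bu,\mathrm M):\ \mathrm M\succeq\bu\bu^\top,\ \ \tr(\mathrm M)\le1,\ \ \tr(\mathrm M)-\|\bu\|^2\ge1/16\big\}.
\end{align}
It contains the first two moments of every distribution on the unit ball with total variance at least $1/16$.
For a quadratic polynomial $G(\bxi)=g_0+\bm g_1^\top\bxi+\bxi^\top\mathrm G_2\bxi$, write $G[\mu]=g_0+\bm g_1^\top\bu+\tr(\mathrm G_2\mathrm M)$.
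Given a test function $\psi$ and $\mu\in\mathcal S$, define the quadratic polynomial
\begin{align}\label{eq:G}
G_\mu(\bxi)=\sum_{i=1}^n\psi\big(z_i-\bu^\top\bx_i,\ s_i,\ (\bxi-\bu)^\top\bx_i\big),\qquad s_i=\bx_i^\top(\mathrm M-\bu\bu^\top)\bx_i .
\end{align}
By \eqref{eq:form}, $G_\mu[\mu]=0$ exactly, whereas Lemma~\ref{lem:test} suggests that $G_\mu(\tilde\bxi)$ is positive.
Thus each spread-out $\mu$ can be separated from the truth.
The next lemma, proved in Appendix~B, does this for all $\mu$ at once.

\begin{lemma}[quadratic certificate]\label{lem:cert}
For any $\Lambda$-test function and any data, one can compute, in time polynomial in $n$, $L$, and $\Lambda$, an average $\bar G$ of polynomials $G_\mu$ with $\mu\in\mathcal S$, and a point $\hat\bxi$ of the unit ball, such that every $\bxi$ in the unit ball satisfies
\begin{align}\label{eq:cert}
\bar G(\hat\bxi)\ge\bar G(\bxi)-1,\qquad\text{and}\qquad
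\bar G(\hat\bxi)+\bar G(\bxi)>2\ \Longrightarrow\ \|\hat\bxi-\bxi\|<1/2 .
\end{align}
\end{lemma}

The \emph{iterated quadratic certificate algorithm} (IQC) starts from $\bt_0$ and $\tau_0$ with $\|\tilde\bt-\bt_0\|\le\tau_0$.
It takes a number of steps $J$ and a level $\alpha\in(0,1)$.
Put $\tau_k=2^{-k}\tau_0$ and $H=D\log(2p)+\log(3J/\alpha)$.
For $k=0,\ldots,J-1$, it does the following.
\begin{enumerate}
\item Compute $\bar G$ and $\hat\bxi$ by Lemma~\ref{lem:cert}, with center $\bt_k$, radius $\tau_k$, and test function $\psi_0$.
\item Let $N_k=\#\{i:|y_i-\bt_k^\top\bx_i|\le7L\tau_k\}$ and $\Delta_k=L^4(\sqrt{N_kH}+H+m)$.
If $\bar G(\hat\bxi)\le C_1\Delta_k$, stop and return $(\hat\bt,\hat\tau)=(\bt_k,\tau_k)$.
\item Otherwise, set $\bt_{k+1}=\bt_k+\tau_k\hat\bxi$.
\end{enumerate}
If it never stops, it returns $(\bt_J,\tau_J)$.
Here $C_1$ is an absolute constant fixed in Appendix~C.

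\subsection{Finite-Sample Guarantee of IQC}
The signal and the noise level at scale $\tau$ are measured by
\begin{align*}
\kappa(\tau)&=\min_i\,\inf\big\{\nu_i(I):I\subset[-4\ell\tau,4\ell\tau]\text{ is a closed interval of length }h\tau\big\},\\
\pi(\tau)&=\frac1n\sum_{i=1}^n\Pr(|\epsilon_i|\le10L\tau).
\end{align*}
Neither is known to the algorithm.

\begin{theorem}\label{thm:finite}
There are absolute constants $C_1,C_2$ with the following property.
For every $(\ell,L,D)$-regular design and all independent noises that are unimodal about $0$, with probability at least $1-\alpha$:
\begin{enumerate}
\item[(i)] $\|\hat\bt-\tilde\bt\|\le\hat\tau$;
\item[(ii)] $\hat\tau\le\tau_k$ for every $k\le J$ such that
\begin{align}\label{eq:snr}
n\kappa(\tau)\ge C_2L^6\big(\sqrt{n\pi(\tau)H}+H+m\big)\qquad\text{for }\tau=\tau_0,\ldots,\tau_{k-1}.
\end{align}
\end{enumerate}
The running time is polynomial in $n$, $L$, and $J$.
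\end{theorem}

The proof is in Appendix~C.
Part (i) gives a confidence ball that needs neither (G) nor (M).
The stopping rule is needed only for this ball.
If step 2 is omitted, then \eqref{eq:snr} gives $\|\bt_J-\tilde\bt\|\le3\tau_k$, since the steps from $\bt_k$ onward have total length at most $2\tau_k$.

\subsection{Minimax Optimality}
We return to independent samples from a law in $\mathcal P(\gamma,b)$, with up to $m$ corrupted responses.
Let $n\ge3$, $1\le p\le n$, $0\le m\le n$, and
\begin{align}\label{eq:rate}
\delta=\Big(\frac pn\Big)^{1/(2\gamma+2-b)}+\Big(\frac mn\Big)^{1/(\gamma+1)} .
\end{align}
Condition (G) allows plateaux away from the mode, where $\kappa$ vanishes.
To cross them, we precede the IQC by a bounded number of halving steps with a modified test function (Appendix~D).
No good initial estimate is needed.

\begin{theorem}\label{thm:minimax}
\begin{enumerate}
\item[(i)] Fix $\bar\gamma>0$.
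There is an algorithm that uses only the data and $\sigma,R,c_g,\bar\gamma,m$, runs in time polynomial in $n$, and has the following property.
For all $\gamma\in(0,\bar\gamma]$, $b\in[0,1]$, and laws in $\mathcal P(\gamma,b)$, its output satisfies
\begin{align}
\|\hat\bt-\tilde\bt\|\le\hat\tau\le C\delta(\log n)^{\bar\gamma+9}
\end{align}
with probability at least $1-1/n$, where $C$ depends only on $\sigma,R,c_g,c_m,\bar\gamma$.
\item[(ii)] Let $c_g$ be small enough and $c_m$ large enough, depending on $\gamma$.
For every estimator, there are a law in $\mathcal P(\gamma,b)$ with $\bm X\sim\mathcal N(\bm0,\mathrm I)$ and an adversary under which its error is at least $c\delta/\sqrt{\log n}$ with probability at least $2/5$.
Here $c$ depends only on $\gamma$ and $R$.
\end{enumerate}
\end{theorem}

The proofs are in Appendices~D and~E.
For bounded PDFs, a quadratic peak, and $m=0$, the rate is $(p/n)^{1/5}$ up to logarithms, against the barrier $n^{-1/7}$ for kernels when $p=1$.
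Under \eqref{eq:ex}, where kernel estimators are inconsistent, the error is at most $n^{-1/5+o(1)}$.
For $b=1$ and $m=0$, \eqref{eq:rate} is the rate for estimating a single mode from $n/p$ samples.

\section{Conclusion}\label{sec:concl}
First, we have shown that, without smoothness, no choice of kernel makes the usual MLR estimator rate-optimal, or even always consistent (Theorem~\ref{thm:kernel}).

Secondly, we have shown that this is a defect of the objective function and not of the problem.
Unimodality alone gives finite-sample confidence balls (Theorem~\ref{thm:finite}), and the minimax rate is attainable adaptively in polynomial time, up to logarithmic factors (Theorem~\ref{thm:minimax}).

The results have limits.
The IQC needs unimodality, which the smooth theory does not, and we do not claim the faster rate $n^{-2/7}$ when the PDF happens to be smooth.
We have not optimized the constants, the logarithmic factors, or the running time, and we report no experiments.
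Whether a polynomial-time method can avoid the logarithms remains open.

\section*{Appendix}
\subsection{Proof of Theorem~\ref{thm:kernel}}
In this appendix, $h$ is the bandwidth of \eqref{eq:O}, and constants may depend on $K$.
Let $\varphi$ and $\Phi$ be the standard normal PDF and distribution function, and let $\Phi_*=2\Phi-1$.
Put $\bar O=\E[O]$, $F(a,\theta)=\Pr(|Y-\theta X|\le a)$, and $w(a)=K'(-a)-K'(a)$, so that $\int_0^\infty aw(a)\,da=1$.
We have
\begin{align}\label{eq:layer}
K(u)=\int_0^\infty\big\{K'(-a)\bm1(-a\le u<0)-K'(a)\bm1(0\le u\le a)\big\}\,da .
\end{align}
Hence, if $Y-\theta X$ is symmetric and has no atoms,
\begin{align}\label{eq:Obar}
\bar O(\theta)=\frac1{2h}\int_0^\infty w(a)F(ha,\theta)\,da .
\end{align}

We use the relative Vapnik--Chervonenkis (VC) inequality~\cite[Theorem 5.1]{BBL}.
For a fixed VC class, with probability tending to one uniformly in the law $P$, the empirical measure $P_n$ satisfies
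$|P_n(A)-P(A)|\le C\{\sqrt{P(A)\log n/n}+\log n/n\}$ for all sets $A$ in the class.
Apply it to the strips arising from \eqref{eq:layer}.
Suppose that $F(a,\theta)\le\beta_n(a+1/n)$ for all $a>0$ and $|\theta|\le1/2$, where $1\le\beta_n\le C\log n$.
Then, with probability tending to one,
\begin{align}\label{eq:vc}
\sup_{|\theta|\le1/2}|O(\theta)-\bar O(\theta)|\le C\sqrt{\frac{\beta_n\log n}{nh}}\qquad\text{for all }h\ge n^{-1}\log^3n .
\end{align}

\emph{Part (i).} Under \eqref{eq:ex},
\begin{align*}
F(a,\theta)&=\frac9{40}\int_{-1-\theta}^{3-\theta}\Phi_*\Big(\frac a{|v|}\Big)dv+\frac1{10}\Phi_*\Big(\frac a{\sqrt{1+\theta^2}}\Big),\\
\partial_\theta F(a,\theta)&=\frac9{40}\Big\{\Phi_*\Big(\frac a{1+\theta}\Big)-\Phi_*\Big(\frac a{3-\theta}\Big)\Big\}
-\frac{a\theta}{5(1+\theta^2)^{3/2}}\varphi\Big(\frac a{\sqrt{1+\theta^2}}\Big)
\end{align*}
for $|\theta|\le1/2$.
Since $1/(1+\theta)-1/(3-\theta)\ge4/15$, the first term of the derivative is at least $0.12\,a\varphi(a/(1+\theta))$.
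The second term is non-negative for $\theta\le0$.
For $\theta\ge0$, it is at least $-0.1\,a\varphi(a/(1+\theta))$, because $\sqrt{1+\theta^2}\le1+\theta$.
Thus $\partial_\theta F\ge0.02\,a\varphi(2a)$.

The ratio $\partial_\theta F/a$ is bounded, and as $a\to0$ it converges uniformly in $\theta$ to a limit that is at least $0.02\varphi(0)$.
By \eqref{eq:Obar} and dominated convergence, $\bar O'\ge c$ on $[-1/2,1/2]$ for all $h\le h_K$, if $h_K$ is small.
If $w\ge0$, then $\bar O'\ge0.01\int_0^\infty aw(a)\varphi(2h_Ka)\,da>0$ for any $h_K$.
Also $\Phi_*(t)\le\min\{1,t\}$ gives $F\le Ca\{1+\log_+(1/a)\}$.
So (M) holds for each $b<1$, and \eqref{eq:vc} holds with $\beta_n=C\log n$ and a right side tending to zero.
Therefore $O(1/2)>\sup_{|\theta|\le1/4}O(\theta)$ for all $h$ in the range, with probability tending to one.

\emph{Part (ii), for those $n$ with $h\ge n^{-3/7}\log n$.}
For a small constant $\iota>0$, put $q=\iota h$, $\tau=\iota h^{1/3}$, and $x_0=\iota h/\tau$.
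Take $X,Z,\xi$ as in \eqref{eq:ex}.
If $|X|\ge x_0$, let $Y=\tau\xi X$ with probability $q$; in all other cases let $Y=Z$.
The conditional PDF is at most $q/(4\tau x_0)+\varphi(0)<1$.
Its Gaussian part has weight at least $1/2$ for large $n$, which gives (G), since $\int_Iv^2\varphi(v)\,dv\ge\varphi(1)|I|^3/12$ for $I\subset[-1,1]$.

Write $\theta=\tau\vartheta$ with $|\vartheta|\le1/2$.
The non-Gaussian part of $F$ is
$(q/4)\int_{-1-\vartheta}^{3-\vartheta}\{\Phi_*(a/(\tau|v|))-\Phi_*(x_0)\}_+\,dv$.
Since $h/\tau\to0$ and $\Phi_*(x_0)\le x_0$, \eqref{eq:Obar} shows that its contribution to $\partial_\vartheta\bar O$ is
\[
\frac q{8\tau}\Big\{2\varphi(0)\Big(\frac1{1+\vartheta}-\frac1{3-\vartheta}\Big)+o(1)+r_\iota\Big\},\qquad |r_\iota|\le C\iota .
\]
For small $\iota$ and large $n$, this is at least $h^{2/3}/50$.
The Gaussian part of $\bar O$ is even in $\theta$ and has second derivative bounded by $\sup|\varphi''|\int|K|$.
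So it contributes at most $C\tau^2=C\iota^2h^{2/3}$ in absolute value.
Hence $\partial_\vartheta\bar O\ge h^{2/3}/100$ for small $\iota$.
The bound \eqref{eq:vc} with $\beta_n=2$ is $o(h^{2/3})$.
With probability tending to one, no maximizer therefore lies in $[-\tau/4,\tau/4]$, and $\tau\ge\iota n^{-1/7}$.

\emph{Part (ii), for those $n$ with $h<n^{-3/7}\log n$.}
Take $X\equiv1$, $Y\sim\mathcal N(0,1)$, and $\tau=n^{-1/7}/\log n$.
By~\cite{KMT}, the empirical distribution function can be coupled with a Brownian bridge $B$ so that it equals $\Phi+n^{-1/2}B\circ\Phi$ up to a uniform error $O_P(\log n/n)$.
Integrating by parts, and writing the bridge through a two-sided Brownian motion $W$, we get uniformly in $\theta$
\[
\sqrt{nh}\,\{O(\theta)-\bar O(\theta)\}=\int K(u-\theta/h)\sqrt{\varphi(hu)}\,dW(u)+O_P\big(\sqrt h+\log n/\sqrt{nh}\big).
\]
On $|\theta|\le\tau$, replace $\varphi(hu)$ by $\varphi(0)$.
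The error is a Gaussian process in $t=\theta/h$ with variance at most $C(\tau+h)$ and increment variances at most $C|t-t'|$.
By Dudley's entropy bound, its supremum is $O_P(\sqrt{\tau\log n})=o_P(1)$.
Also $|\bar O(\theta)-\bar O(0)|\le C(h\tau+\tau^2)=o((nh)^{-1/2})$.
Thus, uniformly on $|\theta|\le\tau$,
\[
\sqrt{nh}\,\{O(\theta)-\bar O(0)\}=\mathcal Z(\theta/h)+o_P(1),\qquad \mathcal Z(t)=\sqrt{\varphi(0)}\int K(u-t)\,dW(u).
\]
The process $\mathcal Z$ is stationary, Gaussian, and continuous, and its covariance tends to zero at infinity.
Hence $\sup_{|t|\le T}\mathcal Z(t)/\sqrt{2\log T}$ converges in probability to the standard deviation of $\mathcal Z(0)$.
(Use Borell's inequality on unit intervals for the upper bound, and Slepian's inequality on a widely spaced grid for the lower bound.)

We may assume $\zeta<1/7$.
Then $T_1=n^{-1/7-\zeta}/h$ and $T_2=\tau/h$ tend to infinity, and $\log T_1\le(1-\zeta/2)\log T_2$ for large $n$.
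So the supremum of $O$ over $|\theta|\le\tau$ exceeds that over $|\theta|\le n^{-1/7-\zeta}$, with probability tending to one.
\hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:cert}}
The bound $|\psi|\le\Lambda(L^2+d^2)$ gives $|a_2|\le\Lambda$ by letting $d\to\infty$, and $|a_1|\le2\Lambda L$ by taking $d=\pm L$.
Give $\mathcal S$ the Euclidean--Frobenius norm, in which its diameter is at most $3$.
Since $\sum_i\|\bx_i\|^2=np$, the gradient of the affine function $G_\mu[\cdot]$ has norm at most
$\sum_i(2\Lambda L\|\bx_i\|+3\Lambda\|\bx_i\|^2)\le g:=5\Lambda Lnp$.

We run online gradient ascent~\cite{zink} for $T=\lceil36g^2\rceil$ rounds with step size $\eta=3/(g\sqrt T)$, from $\mu_1=(\bm0,\mathrm I/(2p))$.
Let $\nabla_t$ be the gradient of $G_{\mu_t}[\cdot]$.
Let $\mu_{t+1}\in\mathcal S$ be within $\eta/7$ of the projection of $\mu_t+\eta\nabla_t$ onto $\mathcal S$.
Finding it is a semidefinite program to be solved to inverse-polynomial accuracy, over a bounded set that contains a ball of radius $c/p$ around $\mu_1$.
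This takes polynomial time.

For every $\mu\in\mathcal S$, we have $G_{\mu_t}[\mu]=\langle\nabla_t,\mu-\mu_t\rangle$, because $G_{\mu_t}[\mu_t]=0$.
Hence
\[
\|\mu_{t+1}-\mu\|^2\le\|\mu_t-\mu\|^2-2\eta G_{\mu_t}[\mu]+\eta^2g^2+\eta .
\]
Summing over $t$ shows that $\bar G=T^{-1}\sum_tG_{\mu_t}$ satisfies
\begin{align}\label{eq:regret}
\bar G[\mu]\le\frac{3g}{\sqrt T}+\frac12\le1\qquad\text{for all }\mu\in\mathcal S .
\end{align}

Let $\hat\bxi$ maximize $\bar G$ on the unit ball up to an error of $1$.
This is a trust-region problem, which is solvable in polynomial time even though $\bar G$ need not be concave~\cite[Appendix B]{BV}.
Suppose that $\|\bxi\|\le1$ and $\|\bxi-\hat\bxi\|\ge1/2$.
The uniform distribution on $\{\bxi,\hat\bxi\}$ has total variance at least $1/16$, so its moments belong to $\mathcal S$.
Then \eqref{eq:regret} gives $\bar G(\bxi)+\bar G(\hat\bxi)\le2$.
\hfill$\Box$

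\subsection{Proof of Theorem~\ref{thm:finite}}
We use three known inequalities, in which $\varsigma_i,\varsigma_i'$ are independent random signs.
\begin{itemize}
\item Vector contraction~\cite{maurer}: for $\lambda$-Lipschitz functions $f_i$ of two variables, and suprema over any fixed set of sequences $(s_i,d_i)_i$,
$\E\sup\sum_i\varsigma_if_i(s_i,d_i)\le\sqrt2\lambda\,\E\sup\sum_i(\varsigma_is_i+\varsigma_i'd_i)$.
\item Matrix Khintchine~\cite[Theorem 4.1.1]{tropp}: for symmetric $p\times p$ matrices $\mathrm A_i$,
$\E\|\sum_i\varsigma_i\mathrm A_i\|\le\{2\log(2p)\|\sum_i\mathrm A_i^2\|\}^{1/2}$.
\item Talagrand's inequality~\cite{KR}: let $Z$ be the supremum, over a countable family, of sums of centered functions of independent variables.
If each term is bounded by $M$ and each sum has variance at most $v$, then $Z\le2\E[Z]+C(\sqrt{vt}+Mt)$ with probability at least $1-e^{-t}$.
\end{itemize}

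Fix $\tau>0$ and a $\Lambda$-test function $\psi$.
Put $e_i=\epsilon_i/\tau$ and $t=\log(3J/\alpha)$.
Let $\bar d$ be $d$ clipped to $[-3L,3L]$, and define
\[
\bar\psi(e,s,d)=\psi(e+\bar d,s,\bar d),\qquad \Psi_i(s,d)=\E[\bar\psi(e_i,s,d)].
\]
Let $A\subset\R$ be a set such that $\bar\psi(e,\cdot,\cdot)=0$ for $e\notin A$, and put $\bar N=\sum_i\Pr(e_i\in A)$.

\begin{lemma}\label{lem:dev}
With probability at least $1-e^{-t}$, the following holds for every center $\bt$ with $\|\bt-\tilde\bt\|\le\tau$, every $\mu\in\mathcal S$, and every corruption.
With $s_i$ as in \eqref{eq:G} and $d_i=(\tilde\bxi-\bu)^\top\bx_i$,
\begin{align}\label{eq:dev}
G_\mu(\tilde\bxi)\ge\sum_{i=1}^n\Psi_i(s_i,d_i)-C\Lambda L^4\big(\sqrt{\bar NH}+H+m\big),
\end{align}
where $C$ is absolute.
Moreover, at least $n/(2\ell^2)$ indices satisfy $\omega(s_i)=1$ and $|d_i|\le3\ell$.
\end{lemma}
\begin{proof}
Write $\bv=\tilde\bxi-\bu$ and $\mathrm S=\mathrm M-\bu\bu^\top$.
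Then $\|\bv\|\le2$, $\mathrm S\succeq0$, and $1/16\le\tr(\mathrm S)\le1$.

\emph{Counting.}
Let $I=\{i:s_i\ge1/32\}$, on which $\omega(s_i)=1$.
Since $\sum_is_i\ge n/16$, we have $n/32\le\tr(\mathrm S\Gamma_I)\le\|\Gamma_I\|$.
So $|I|>n/\ell^2$ by \eqref{eq:design}.
Since $\sum_id_i^2\le4n$, at most $4n/(9\ell^2)$ indices have $|d_i|>3\ell$.
This proves the last claim.

\emph{Exceptional indices.}
Let $\mathcal B=\{i:|d_i|>3L\}$.
By \eqref{eq:design}, $9L^2|\mathcal B|\le\sum_{i\in\mathcal B}d_i^2\le4(L^2|\mathcal B|+D)$, so that
\begin{align}\label{eq:bad}
L^2|\mathcal B|\le D .
\end{align}
Let $\mathcal E$ be the union of $\mathcal B$ and the corrupted indices.
Outside $\mathcal E$, the $i$th term of $G_\mu(\tilde\bxi)$ equals $\bar\psi(e_i,s_i,d_i)$.
On $\mathcal E$, the two differ in total by at most
$\Lambda\sum_{i\in\mathcal E}(11L^2+d_i^2)\le C\Lambda(D+L^2m)$, again by \eqref{eq:design}.

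\emph{Fluctuation.}
It remains to bound
\[
Z=\sup_{\|\bv\|\le2,\ \mathrm S\succeq0,\ \tr(\mathrm S)\le1}\ \sum_i\{\Psi_i(s_i,d_i)-\bar\psi(e_i,s_i,d_i)\},
\]
which involves neither the center nor the corruption.
By continuity, the supremum may be taken over a countable set.
Let $I_A=\{i:e_i\in A\}$.
Each $\bar\psi(e,\cdot,\cdot)$ is $2\Lambda L^3$-Lipschitz, and \eqref{eq:design} gives $\|\bx_i\|^2\le2D$.
Symmetrize, and apply vector contraction and matrix Khintchine conditionally on the $e_i$:
\begin{align*}
\E[Z]&\le C\Lambda L^3\,\E\Big[\Big\|\sum_{i\in I_A}\varsigma_i\bx_i\bx_i^\top\Big\|+\Big\|\sum_{i\in I_A}\varsigma_i'\bx_i\Big\|\Big]\\
&\le C\Lambda L^3\,\E\Big[\sqrt{D\log(2p)(L^2|I_A|+D)}+\sqrt{D|I_A|}\Big]
\le C\Lambda L^4\big(\sqrt{\bar NH}+H\big).
\end{align*}
Finally, $|\bar\psi|\le10\Lambda L^2$, so Talagrand's inequality applies with $M=20\Lambda L^2$ and $v=100\Lambda^2L^4\bar N$.
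This gives \eqref{eq:dev}.
\end{proof}

We now prove the theorem.
For $\psi_0$, we may take $A=[-4L,4L]$.
For each $k<J$, let $N_k^-$ and $N_k^+$ count the indices with $|\epsilon_i|\le4L\tau_k$ and $|\epsilon_i|\le10L\tau_k$, respectively.
By Bernstein's inequality, each of
\[
\E[N_k^-]\le2N_k^-+Ct,\qquad N_k^+\le2n\pi(\tau_k)+Ct
\]
fails with probability at most $e^{-t}$.
We work on the event where these bounds and Lemma~\ref{lem:dev} hold at every $\tau_k$.
It has probability at least $1-3Je^{-t}=1-\alpha$.

Assume inductively that $\|\bt_k-\tilde\bt\|\le\tau_k$.
As in \eqref{eq:bad}, at most $D$ indices have $|(\tilde\bt-\bt_k)^\top\bx_i|>3L\tau_k$.
Thus $N_k^--D-m\le N_k\le N_k^++D+m$.
Since $D\le2H$ and $t\le H$, it follows that
\begin{align}\label{eq:sandwich}
cL^4\big(\sqrt{\E[N_k^-]H}+H+m\big)\le\Delta_k\le CL^4\big(\sqrt{n\pi(\tau_k)H}+H+m\big).
\end{align}
By \eqref{eq:pos}, every $\Psi_i$ is non-negative, and $\Psi_i(s_i,d_i)\ge\kappa(\tau_k)/4$ for the indices counted in Lemma~\ref{lem:dev}.
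Averaging \eqref{eq:dev} over the polynomials that make up $\bar G$ gives
\begin{align}\label{eq:main}
\bar G(\tilde\bxi)\ge\frac{n\kappa(\tau_k)}{8\ell^2}-C_0\Delta_k
\end{align}
for an absolute constant $C_0$.

Set $C_1=C_0+2$, and note that $\Delta_k\ge1$.
If the IQC does not stop at step $k$, then $\bar G(\hat\bxi)+\bar G(\tilde\bxi)>2$.
By \eqref{eq:cert}, $\|\bt_{k+1}-\tilde\bt\|<\tau_{k+1}$.
This completes the induction and proves (i).

Suppose that \eqref{eq:snr} holds at $\tau_k$ with $C_2$ large.
Then \eqref{eq:sandwich}, \eqref{eq:main}, and $\ell\le L$ give $\bar G(\hat\bxi)\ge\bar G(\tilde\bxi)-1>C_1\Delta_k$.
So the IQC does not stop at that step, which proves (ii).
The running time follows from Lemma~\ref{lem:cert}.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:minimax} (i)}
Put $\bar a=\bar\gamma+1$, $J=\lceil\log_2n\rceil$, and $\alpha=n^{-2}$.
Let $C_3$ be large, depending on $\sigma,R,c_g,\bar\gamma$.
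If $n<C_3(p+m)(\log n)^{\bar\gamma+6}$, return $(\bm0,R)$.
This suffices, because $\delta\ge(p+m)/n$.
From now on, assume
\begin{align}\label{eq:nlarge}
n\ge C_3(p+m)(\log n)^{\bar\gamma+6}.
\end{align}

\emph{Step 1: the design is regular.}
By (X), $\E[\exp(\bv^\top\Gamma_I\bv/\sigma^2)]\le2^{|I|}$ for each unit vector $\bv$.
Apply Markov's inequality with a union bound over a $1/2$-net of $5^p$ unit vectors, and over the at most $(en/j)^j$ sets of each size $j$.
With probability at least $1-n^{-2}$, all non-empty $I$ satisfy
\[
\|\Gamma_I\|\le4\sigma^2\big\{|I|\log(2en/|I|)+p\log5+3\log n\big\}.
\]
Also, for $n\ge C(p+\log n)$, the eigenvalues of $n^{-1}\sum_i\bx_i\bx_i^\top$ lie in $[1/2,2]$ with probability at least $1-n^{-2}$~\cite[Theorem 5.39]{versh}.
Normalizing the design therefore changes lengths by a factor of at most $\sqrt2$, by which we multiply the final radius.
The normalized design is $(\ell,L,D)$-regular with a constant $\ell$, $L^2=C\log n$, and $D=C(p+\log n)$.
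In particular, $H\le Cp\log n$.
We condition on the design, and start from the center $\bm0$ with radius $2R$.

\emph{Step 2: reaching radius $1/(4\ell)$.}
Let $1/(4\ell)<\tau\le2R$ and $\varrho=1/(2\tau)$.
Write a rescaled noise as $e=\epsilon_i/\tau=UV$.
By (G), $\Pr(V\in I)\ge c_g(\tau|I|)^{\bar a}$ for intervals $I\subset[-2\varrho,2\varrho]$ with $\tau|I|\le1$.
Define
\[
\psi_1(r,s,d)=M_0\psi_0(r,s,d)-\omega(s)\,d\,W'(r),\qquad W(r)=\mathrm{sech}(\lambda r).
\]
Here $M_0=4c_g^{-1}(4\ell/h)^{\bar a}$, and the constant $\lambda$ satisfies $c_g4^{-\bar a}(e^{\lambda/(8R)}/2-1)\ge1$.
This is a $\Lambda$-test function with $\Lambda=CL^{\bar a}$.
We claim that
\begin{align}\label{eq:coarse}
\E[\psi_1(e+d,s,d)]\ge\omega(s)W(d)/2\qquad\text{for }|d|\le3L .
\end{align}

By reflection, we may take $d\ge0$.
Integrating over $U$ gives $\E[-dW'(e+d)]=\E[\chi(V)]$, where $\chi(v)=d\{W(d)-W(d+v)\}/v$, extended continuously at $0$.
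We have $\chi(v)\ge0$ for $v\ge-2d$, and $\chi(v)\ge-W(d)/2$ for $v<-2d$.

If $d\le\varrho$, the interval with center $-d$ and length $\min\{h,\varrho\}$ has $V$-probability at least $c_g(h/(4\ell))^{\bar a}$.
By \eqref{eq:pos}, $M_0\E[\psi_0(e+d,s,d)]\ge\omega(s)$, and \eqref{eq:coarse} follows from $W\le1$.

If $d>\varrho$, then for $v\in[-\varrho,-\varrho/2]$,
\[
\chi(v)\ge W(d-\varrho/2)-W(d)\ge(e^{\lambda\varrho/2}/2-1)W(d).
\]
This interval has $V$-probability at least $c_g4^{-\bar a}$, and $\varrho\ge1/(4R)$.
Hence $\E[\chi(V)]\ge W(d)-W(d)/2$.
The $\psi_0$ term has non-negative mean, so \eqref{eq:coarse} holds again.

Apply Lemmas~\ref{lem:cert} and~\ref{lem:dev} to $\psi_1$, with $A=\R$.
By \eqref{eq:coarse} and \eqref{eq:nlarge},
\[
\bar G(\tilde\bxi)\ge\frac{nW(3\ell)}{4\ell^2}-CL^{\bar a+4}\big(\sqrt{nH}+H+m\big)\ge2 .
\]
So $\bar G(\hat\bxi)+\bar G(\tilde\bxi)\ge3$, and moving the center by $\tau\hat\bxi$ halves the radius.
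A bounded number of such steps, each failing with probability at most $n^{-2}$, gives a valid radius $\tau_0\le1/(4\ell)$.

\emph{Step 3: running the IQC.}
Theorem~\ref{thm:finite} applies from this random center, because Lemma~\ref{lem:dev} is uniform in the center and $\tau_0$ is deterministic.
For $\tau\le\tau_0$, (G) gives $\kappa(\tau)\ge c(\tau/L)^{\gamma+1}$.
As a function of the design, $n\pi(\tau)$ is a sum of independent $[0,1]$-valued variables.
By (M) and Bernstein's inequality, $n\pi(\tau_k)\le Cn(L\tau_k)^b+C\log n$ for all $k<J$, with probability at least $1-n^{-2}$.
Since $2\gamma+2-b\ge\gamma+1$ and $\tau\le1$, condition \eqref{eq:snr} holds as soon as
\[
\tau^{2\gamma+2-b}\ge CL^{2\gamma+14+b}H/n\qquad\text{and}\qquad\tau^{\gamma+1}\ge CL^{\gamma+7}m/n .
\]
Both hold when $\tau\ge C\delta(\log n)^9$.
As $\tau_J\le1/n\le\delta$, Theorem~\ref{thm:finite} gives $\|\hat\bt-\tilde\bt\|\le\hat\tau\le C\delta(\log n)^9$.
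The total failure probability is at most $Cn^{-2}\le1/n$.
\hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:minimax} (ii)}
We place a movable peak on a flat top, as in lower bounds for a single mode~\cite{AQZ}.
For $0<\rho\le1/4$ and $|d|\le\rho$, define the PDF
\[
f_d(y)=\frac1{Z_\rho}\Big[\big(2^\gamma-\max\{|y|,2\rho\}^\gamma\big)_++\rho^{b-1}\bm1(|y|\le5\rho)+\big((4\rho)^\gamma-|y-d|^\gamma\big)_+\Big].
\]
The normalizer $Z_\rho$ does not depend on $d$, and lies between two positive constants that depend only on $\gamma$.

Each of the three terms is unimodal about $d$.
We have $|f_d'(y)|\ge c|y-d|^{\gamma-1}$ almost everywhere on $|y-d|\le1$.
This comes from the third term when $|y-d|<4\rho$, and otherwise from the first term, since then $3/4\le|y|/|y-d|\le5/4$.
So (G) holds for small $c_g$.
For $t\le1$, the mass within distance $t$ of $d$ is at most $Ct+C\rho^{b-1}\min\{t,\rho\}\le Ct^b$, so (M) holds for large $c_m$.
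Only the third term depends on $d$, and it is supported in $[-5\rho,5\rho]$.
Therefore
\begin{align}\label{eq:div}
\mathrm{KL}(f_d\|f_0)\le\int\frac{(f_d-f_0)^2}{f_0}\le C\rho^{2\gamma+2-b},\qquad\int|f_d-f_0|\le C\rho^{\gamma+1}.
\end{align}

Let $\tau=\rho/(4\sqrt{\log n})$, $\|\bt\|\le\tau$, and $\bm X\sim\mathcal N(\bm0,\mathrm I)$.
Given $\bm X$, with $d=\bt^\top\bm X$, let $Y$ have the PDF $f_d$ if $|d|\le\rho$, and $f_0(\cdot-d)$ otherwise.
This law is in $\mathcal P(\gamma,b)$ with parameter $\bt$, provided $\tau\le R$.
Define an auxiliary law by using $f_0$ when $|d|>\rho$.
Samples of size $n$ from the two laws can be coupled to agree except with probability $2ne^{-\rho^2/(2\tau^2)}=2n^{-7}<0.001$.

First take $\rho=c_1(p/n)^{1/(2\gamma+2-b)}$ with $c_1$ small.
Extend five equally spaced points on a diameter of the ball of radius $\tau$ to a maximal $\tau/2$-separated set in that ball.
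By comparing volumes, it has $M\ge\max\{5,2^p\}$ points.
Under a uniform prior on this set, \eqref{eq:div} bounds the mutual information between $\bt$ and the auxiliary sample by $Cn\rho^{2\gamma+2-b}\le0.05\log M$.
By Fano's inequality, every estimator has, at some $\bt$ in the set, error at least $\tau/4$ with probability at least
$1-0.05-\log2/\log5-0.001>2/5$.

Next, if $m\ge1$, take $\rho=c_1(m/n)^{1/(\gamma+1)}$ and compare $\bm0$ with any $\bt$ of norm $\tau$.
By \eqref{eq:div}, the two auxiliary samples can be coupled with equal covariates so that the expected number of differing responses is at most $m/10$.
By Markov's inequality, an adversary can then turn the sample under $\bt$ into the sample under $\bm0$ with probability at least $0.89$.
In one of the two cases, the error is thus at least $\tau/2$ with probability at least $0.44$.

The larger of the two lower bounds is at least $c\delta/\sqrt{\log n}$.
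\hfill$\Box$

\end{document}
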